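# The Complexity of Reading a Boundary Atlas: Near-Quadratic Formula Size Is Necessary at Every Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A boundary atlas stores a defeasible classifier over $n$ fields as a set $K$ of anchors and a set $D$ of defeaters. Li (2026) reads its prediction with a depth-3 formula of size $O(|K||D|n)$. We show that no constant number of extra layers improves this substantially in the worst case. For every fixed $d$ and $\varepsilon>0$, some atlases with at most $N^\varepsilon$ fields, $N$ anchors and $N$ defeaters need depth-$d$ AND/OR formulas of size $N^2/\mathrm{polylog}\,N$. On these atlases the depth-3 formula is optimal up to a polylogarithmic factor. For any given depth $o(\log N/\log\log N)$, explicit atlases of size $N^{1+o(1)}$ need formula size $N^{2-o(1)}$. The bounds are unconditional. They concern general atlases, since canonical ones have depth-2 formulas of size $n^2(|K|+|D|)$.

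The proof is a shrinkage lemma for bounded-depth formulas under planted Reed–Solomon codewords. Iterating it gives explicit circuits of depth $r+1$ with $N^{1+o(1)}$ gates that need depth-$d$ formulas of size $N^{r(1-o(1))}$, whenever $rd=o(\log N/\log\log N)$. In this range, naive unfolding of a circuit has the optimal exponent even if the formula may be much deeper than the circuit.

## 1 Introduction

How long is a defeasible policy when it is written out as one nested rule? A lender may have many grounds for approval and many exceptions, each of which cancels several grounds. A boundary atlas lists every ground and every exception once. The obvious nested rule repeats an exception under each ground that it cancels, so its length is the product of the two list lengths.

Li (2026, Theorem 4) uses this rule to place prediction among the cheap atlas queries. It is a formula of depth 3 and size $O(|K||D|n)$. One might expect a few more layers to factor out the repetition. For parity, the known example of a quadratic gap between depth-3 circuits and depth-3 formulas, a fourth layer removes the gap entirely. Counting does not decide the matter either: an atlas with $N$ anchors and defeaters on $N^{o(1)}$ fields has a description of only $N^{1+o(1)}$ bits.

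We prove that the repetition is unavoidable at every constant depth. We hide one random defeater in each of several blocks of fields. Few gates of a shallow formula can detect the hidden defeaters, and those few gates must still do the work of all the anchors. The two costs therefore multiply.

**Contributions.**

- *A matching lower bound.* At every fixed depth, prediction can require size $|K||D|$ up to a polylogarithmic factor, for any polynomially related numbers of anchors and defeaters (Theorem 1).
- *Explicit hard atlases.* Near-quadratic bounds hold for explicit atlases, either at any given depth $o(\log N/\log\log N)$ or at fixed depth with polylogarithmically many fields (Theorem 2). Canonical atlases escape the bound (Proposition 1).
- *A composition theorem.* Composing any function with a Reed–Solomon gadget multiplies its formula size by almost the number of codewords, provided the composed formula has small depth (Theorem 3).
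- *The exact exponent for unfolding circuits.* Circuits of depth $r+1$ and size $N^{1+o(1)}$ can need formula size $N^{r(1-o(1))}$ at depth $d$, for $rd=o(\log N/\log\log N)$ (Theorem 4).

## 2 Preliminaries

**Boundary atlas.** A *record* $t$ is a subset of $n$ fields, identified with its indicator vector. An *atlas* is a pair $(K,D)$ of disjoint families of records with $\emptyset\notin K$. An anchor $a\in K$ *stands* at $t$ if $a\subseteq t$ and no defeater $b\in D$ has $a\subseteq b\subseteq t$. The prediction $A(t)$ is 1 when some anchor stands. As in Li's complexity statements, an atlas need not be canonical.

**Formulas.** A *formula* is a tree of unbounded fan-in AND and OR gates with literals or constants at the leaves. Its size is its number of leaves. Its depth is the largest number of gates on a path. Write $L_d(h)$ for the least size of a formula of depth at most $d$ computing $h$, and $L(h)$ for the least size at any depth. Neither measure increases when variables are fixed, and neither changes when $h$ is negated. A *circuit* may reuse gates, and its size is its number of gates.

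Li's formula is
$$A(t)=\bigvee_{a\in K}\Big[\bigwedge_{i\in a}t_i\ \wedge\bigwedge_{b\in D,\ b\supseteq a}\ \bigvee_{i\in b}\neg t_i\Big].\tag{1}$$
If all anchors and defeaters have at most $\ell$ fields, its size is at most $|K|(|D|+1)\ell$.

**Example 1 (Shared exceptions).** Each of three documents is an anchor by itself. For each pair of documents, a defeater consists of the pair and a flag saying that the two conflict. With all documents disclosed and flags $x,y,z$, the prediction is $(\neg x\wedge\neg y)\vee(\neg x\wedge\neg z)\vee(\neg y\wedge\neg z)$. Each defeater is stored once and tested twice.

**Degree and Fourier tails.** Logarithms are base 2. The *degree* $\deg h$ is that of the real multilinear polynomial for $h$. Substituting constants or literals for variables does not raise it. The degrees of $h_1\wedge h_2$ and $h_1\vee h_2$ are at most $\deg h_1+\deg h_2$. We use two published facts.

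**Fact 1 (Tal 2017).** There is an absolute constant $c\ge4$ with the following property. Let $d,S\ge2$ and $\tau=(c\log S)^d$. If $L_d(h)\le S$ and $\varphi=1-2h$, then for all $m\ge1$,
$$\sum_{|T|\ge m}\widehat\varphi(T)^2\le 2\cdot2^{-m/\tau}.$$

Tal proves this for circuits, with $O(\log S)^{d-1}$ in place of $\tau$. The weaker form suffices here.

**Fact 2 (Nisan and Szegedy 1994).** A Boolean function of degree at most $k$ depends on at most $k2^k$ variables. Hence it has a formula of size at most a constant $C_k$.

## 3 The Formula-Size Landscape

**Theorem 1 (Reading complexity).** *Fix $d\ge2$ and $0<\varepsilon<1$. For all large $N$ and all integers $\kappa,\delta\in[N^\varepsilon,N]$, there is an atlas with at most $N^\varepsilon$ fields, $\kappa$ anchors and at most $\delta$ defeaters such that*
$$L_d(A)\ \ge\ \frac{\kappa\delta}{(\log N)^{O(d/\varepsilon)}}.$$
*Its anchors and defeaters have $O(\log N)$ fields each, so formula (1) has size $O(\kappa\delta\log N)$.*

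The anchors in Theorem 1 are chosen by counting. The next theorem gives *explicit* atlases, meaning that they can be written down in time polynomial in $N$.

**Theorem 2 (Explicit atlases).** *In each of the following settings, for all large $N$ there is an explicit atlas with at most $N$ anchors and $N^{1+o(1)}$ defeaters that meets the stated bounds.*

| | Depth $d\ge2$ | Fields | $L_d(A)$ at least |
|---|---|---|---|
| (a) | any given $d=o(\log N/\log\log N)$ | $N^{o(1)}$ | $N^{2-o(1)}$ |
| (b) | fixed, with fixed $0<\varepsilon<1$ | $(\log N)^{O(d/\varepsilon)}$ | $N^{2-\varepsilon}$ |

Both theorems use one construction. We describe it first and then prove the composition theorem on which they rest.

**The gadget.** Let $q$ be prime, let $1\le k<w\le q$, and put $V=\{0,\dots,w-1\}\times\mathbb F_q$. Throughout, $P$ ranges over the $q^k$ polynomials of degree less than $k$ over $\mathbb F_q$. Its graph is $\Gamma_P=\{(u,P(u)):0\le u<w\}$. Two distinct graphs share at most $k-1$ points. Define
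$$g(x)=\bigwedge_P\ \bigvee_{v\in\Gamma_P}\neg x_v,\qquad x\in\{0,1\}^V.$$
Thus $g(x)=1$ when $x$ contains no graph. This is the negation of a version of Andreev's polynomial function (see Alon and Boppana 1987).

For $f$ on $M$ variables, write $f\circ g=f(g(x^1),\dots,g(x^M))$, on $M$ disjoint blocks of variables. Let $G_0$ be a single variable and $G_r=G_{r-1}\circ g$. Then $G_r$ has $(wq)^r$ variables.

**The construction.** Let $\mathcal F$ be a family of proper subsets of $[M]$, and put $f_{\mathcal F}(z)=\bigvee_{I\in\mathcal F}\bigwedge_{i\in I}z_i$. The fields are $M$ *labels* $\Lambda=\{\ell_1,\dots,\ell_M\}$ together with $[M]\times V$.

- **Anchors:** $a_I=\{\ell_i:i\notin I\}$, for $I\in\mathcal F$.
- **Defeaters:** $b_{i,P}=(\Lambda\setminus\{\ell_i\})\cup(\{i\}\times\Gamma_P)$, for all $i$ and $P$.

Anchors are nonempty and contain only labels. Every defeater contains other fields, so this is an atlas. It has $|\mathcal F|$ anchors, $Mq^k$ defeaters and $M(1+wq)$ fields. Each anchor and defeater has at most $M+w$ fields.

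**Lemma 1 (Semantics).** *With all labels disclosed, $A$ equals $f_{\mathcal F}\circ g$. Hence $L_d(A)\ge L_d(f_{\mathcal F}\circ g)$.*

*Proof.* We have $a_I\subseteq b_{i,P}$ exactly when $i\in I$. For $t\supseteq\Lambda$, we have $b_{i,P}\subseteq t$ exactly when block $i$ of $t$ contains $\Gamma_P$. So $a_I$ stands exactly when $g$ is 1 on every block $i\in I$. ∎

**Theorem 3 (Composition).** *Let $d,S\ge2$, and put*
$$\tau=(c\log S)^d,\qquad \eta=(8\tau)^{2k+1}/q^k.$$

*(a) If $f$ has $M$ variables, $2^{w-k}\ge Mq^k$, and $L_d(f\circ g)\le S$, then*
$$L(f)\le C_k\big(1+\eta\,L_d(f\circ g)\big).$$

*(b) If $r\ge1$, $2^{w-k}\ge(wq)^{r-1}q^k$, and $L_d(G_r)\le S$, then $L_d(G_r)\ge\eta^{-r}$.*

Fix $d$ and $S$ for the proof, and call $h$ *shallow* if $L_d(h)\le S$. Define $\partial_ih(x)=h(x^{i\gets1})-h(x^{i\gets0})$. Let $\partial_W$ be the composition of the operators $\partial_i$ for $i\in W$.

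**Lemma 2 (Derivatives).** *If $h$ is shallow, $j\ge1$ and $x$ is uniform, then*
$$\sum_{|W|=j}\Pr_x[\partial_Wh(x)\ne0]\le\tfrac12(8\tau)^j.$$

This is essentially Tal's bound on higher-order influences, and Appendix A derives it from Fact 1. The bound does not depend on the number of variables.

**The restriction.** Choose $P_1,\dots,P_M$ and $x\in\{0,1\}^{[M]\times V}$ uniformly and independently. The restriction $\rho$ leaves the variables in
$$Y=\bigcup_i\,\{i\}\times\Gamma_{P_i}$$
live and fixes all others according to $x$. Call $\rho$ *clean* if, in every block, $g$ restricts to the NAND of the $w$ live variables.

**Lemma 3 (Planting).** *Suppose $2^{w-k}\ge Mq^k$. Then $\rho$ is clean with probability at least $1/2$. Moreover, every shallow $h$ satisfies*
$$\Pr_\rho\big[k<\deg(h|_\rho)\le2k\big]\le(8\tau)^{2k}q^{-k}.$$

*Proof.* In block $i$, the graph of any $P\ne P_i$ has at least $w-k+1$ fixed variables. If one of them is 0, the clause of $P$ is satisfied. The probability that this fails for some $i$ and $P$ is at most $Mq^k2^{-(w-k+1)}\le1/2$. This proves the first claim.

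Next, every set $W$ of at least $k$ variables has
$$\Pr[W\subseteq Y]\le q^{-k}.\tag{2}$$
It suffices to check this for $|W|=k$. If two elements of $W$ share a block and an evaluation point, the probability is 0. Otherwise $W$ prescribes $k_i\le k$ values of $P_i$ at distinct points, with $\sum_ik_i=k$. By interpolation, the probability is $\prod_iq^{-k_i}=q^{-k}$.

Suppose $\deg(h|_\rho)=j>k$. Let $W\subseteq Y$ be the set of variables of a monomial of degree $j$ in $h|_\rho$. Since this is the top degree, $\partial_W(h|_\rho)$ is a nonzero constant. Evaluating it at the live coordinates of $x$ gives $\partial_Wh(x)\ne0$.

Now $Y$ and $x$ are independent. By (2) and Lemma 2, the probability in the statement is at most
$$\sum_{j=k+1}^{2k}\sum_{|W|=j}\Pr[W\subseteq Y]\,\Pr[\partial_Wh(x)\ne0]\le q^{-k}\sum_{j=k+1}^{2k}\tfrac12(8\tau)^j\le(8\tau)^{2k}q^{-k}.\quad∎$$

**Tame trees.** A formula $T$ of fan-in two is *tame* if every root-to-leaf path has at most $\tau$ nodes and every node computes a shallow function. A node is *heavy* if its function has degree greater than $k$. Leaves are never heavy. Let $\|T\|$ be the number of heavy nodes. We use two observations.

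1. *Every shallow $h$ has a tame tree with $\|T\|\le L_d(h)$.* Take an optimal depth-$d$ formula and replace each gate by a balanced binary tree. Each new node is an AND or OR of some children of an old gate, so it is shallow. Paths have at most $d\lceil\log S\rceil+1\le\tau$ nodes. There are fewer internal nodes than leaves.
2. *Substituting constants or literals for variables preserves tameness and creates no heavy node.* Such substitutions change only the leaf labels. We never simplify the tree.

**Lemma 4 (Shrinkage).** *Suppose $2^{w-k}\ge Mq^k$ and a tame tree $T$ computes $f\circ g$, where $f$ has $M$ variables. Then $f\circ\mathrm{NAND}_w$ and $f$ each have a tame tree with at most $\eta\|T\|$ heavy nodes.*

*Proof.* Call a node of $T|_\rho$ *critical* if its degree lies in $(k,2k]$. Start at any heavy node of $T|_\rho$ and move to a heavy child as long as one exists. The walk ends at a heavy node whose two children have degree at most $k$, and that node is critical.

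So every heavy node is an ancestor of a critical node, where a node counts as its own ancestor. In a tame tree each node has at most $\tau$ ancestors. Hence $\|T|_\rho\|$ is at most $\tau$ times the number of critical nodes.

Only nodes that are heavy in $T$ can become critical. Applying Lemma 3 to each of them gives
$$\mathbb E\,\|T|_\rho\|\le\tau(8\tau)^{2k}q^{-k}\|T\|\le\tfrac12\eta\|T\|.$$
Since $\rho$ is clean with probability at least $1/2$, some clean $\rho$ has $\|T|_\rho\|\le\eta\|T\|$. This tree computes $f\circ\mathrm{NAND}_w$. Replacing every live variable of block $i$ by $\neg z_i$ gives a tree for $f(z)$. ∎

*Proof of Theorem 3.* (a) Lemma 4 gives a tame tree for $f$ with at most $\eta L_d(f\circ g)$ heavy nodes. Cut each path from the root at its first node that is not heavy. The remaining binary tree has only heavy internal nodes, so it has at most $1+\eta L_d(f\circ g)$ leaves. Each leaf computes a function of degree at most $k$. By Fact 2, replace it by a formula of size at most $C_k$.

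(b) Apply Lemma 4 to $G_r,G_{r-1},\dots,G_1$ in turn. The number of blocks never exceeds $(wq)^{r-1}$, so its hypothesis holds each time. The last application gives a tree for $\mathrm{NAND}_w$ with at most $\eta^rL_d(G_r)$ heavy nodes. Its root has degree $w>k$, so this number is at least 1. ∎

**Correctness of Theorem 1.** Put
$$k=\lceil2/\varepsilon\rceil,\qquad M=2\lceil\log N\rceil+2,\qquad w=k+\lceil\log N\rceil.$$
By Bertrand's postulate, choose a prime $q$ with $\delta/(2^kM)\le q^k\le\delta/M$. For large $N$ we have $w\le q\le N^{\varepsilon/2}$. Also $2^{w-k}\ge N\ge Mq^k$. The construction therefore has at most $\delta$ defeaters and at most $N^\varepsilon$ fields, and $M+w=O(\log N)$.

It remains to choose the anchors. There are at least $2^{M/2}\ge2\kappa$ subsets of $[M]$ of size $M/2$. So there are at least $2^\kappa$ families $\mathcal F$ of exactly $\kappa$ such sets. They define distinct functions $f_{\mathcal F}$, since $\mathcal F$ is the set of minimal true points of $f_{\mathcal F}$.

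A binary formula with at most $s$ leaves is a prefix string of fewer than $2s$ symbols from an alphabet of size $2M+4$. Thus at most $(2M+5)^{2s}$ functions have $L\le s$, and some $\mathcal F$ has
$$L(f_{\mathcal F})\ge\frac{\kappa}{2\log(2M+5)}.$$
For large $N$ this exceeds $2C_k$.

If $L_d(f_{\mathcal F}\circ g)>N^2$, Lemma 1 finishes the proof. Otherwise apply Theorem 3(a) with $S=N^2$, so that $\tau=(2c\log N)^d$. Together with Lemma 1, it gives
$$L_d(A)\ge\frac{L(f_{\mathcal F})}{2C_k\,\eta}\ge\frac{\kappa\,q^k}{4C_k\log(2M+5)\,(8\tau)^{2k+1}}\ge\frac{\kappa\delta}{(\log N)^{O(d/\varepsilon)}}.\quad∎$$

**Correctness of Theorem 2.** Identify $[M]$ with $V$ and let $\mathcal F$ be the family of all graphs $\Gamma_P$. Then $f_{\mathcal F}=\neg g$, so Lemma 1 gives $L_d(A)\ge L_d(G_2)$. The atlas has $q^k$ anchors, $wq^{k+1}$ defeaters and $wq(1+wq)$ fields. Theorem 3(b), with the parameters of Appendix B, gives both rows. ∎

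**What is new.** Planting a structure and locating a gate that sees an intermediate part of it is Rossman's (2008) method for circuit lower bounds. Used once, it proves that such a gate exists. Lemma 4 instead shows that the ancestors of these gates form a small tree that still carries the outer function. The count $\|T\|$ can then be reduced again, so the losses multiply while the depth parameter stays the same.

## 4 Canonical Atlases

The *canonical* atlas $(K^*,D^*)$ of a classifier lists each record whose prediction changes when some single field is removed. Accepted records of this kind are anchors, and rejected ones are defeaters. The lower bounds cannot be extended to this subclass.

**Proposition 1.** *Every nonconstant classifier $A$ has $L_2(A)\le n^2(|K^*|+|D^*|)$.*

*Proof.* Let $\mu\le2^{n-1}$ be the size of the smaller prediction class. By the edge-isoperimetric inequality (Harper 1964), at least $\mu\log(2^n/\mu)\ge\mu$ edges of the cube join the two classes. The upper endpoint of each such edge lies in $K^*\cup D^*$, and a record is the upper endpoint of at most $n$ edges. So $\mu\le n(|K^*|+|D^*|)$. Listing the smaller class gives a DNF or CNF of size $n\mu$. ∎

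## 5 Bridge to Circuit Complexity

A circuit of depth $r+1$ with $s$ gates and $n$ inputs unfolds into a formula of the same depth and size $O(ns^r)$. Formula (1) is the case $r=2$. The exponent $r$ cannot be lowered by allowing the formula more layers.

**Theorem 4 (Unfolding is optimal).** *Let $r=r(N)\ge1$ and $d=d(N)\ge2$ satisfy $rd=o(\log N/\log\log N)$. There are explicit functions of $N^{o(1)}$ variables that have circuits of depth $r+1$ with $N^{1+o(1)}$ gates, and whose depth-$d$ formulas have size at least $N^{r(1-o(1))}$.*

*Proof.* Take $G_r$. By associativity of composition,
$$G_r=\bigwedge_P\bigvee_{v\in\Gamma_P}\neg G_{r-1}(x^v).$$
For $r=1$ this is a CNF. For $r\ge2$, induction gives $\neg G_{r-1}$ a circuit of depth $r$ with an OR at the top. Build one copy for each $v\in V$ and merge its top gate into the displayed OR gates. The result has depth $r+1$.

The number of gates satisfies $s_r\le1+q^k+wq\,s_{r-1}$ with $s_0=0$. Hence $s_r\le(1+q^k)(wq)^r$. Appendix B chooses parameters with $q^k\le N$, $(wq)^r=N^{o(1)}$ and $L_d(G_r)\ge N^{r(1-o(1))}$. ∎

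## 6 Related Work

**Formulas versus circuits.** Hirahara (2017) proved a quadratic gap between depth-3 circuits and depth-3 formulas for parity, and credits an independent proof to Santhanam and Srinivasan. Rossman (2015) proved an $N^{\Omega(r)}$ gap at equal depths, for $r$ up to order $\log N/\log\log N$. Both arguments rely on the formula being about as shallow as the circuit.

The closest result for deeper formulas is Rossman's (2014) bound for small-distance connectivity. For $r\le\log\log\log N$, it gives polynomial-size circuits of depth $r+1$ that need formula size $N^{\Omega(r)}$ at depth $\log N/(\log\log N)^3$. Rossman (2015) asks to push this separation to greater depths. At that formula depth, Theorem 4 permits $r=o((\log\log N)^2)$ and replaces $\Omega(r)$ by the optimal $r(1-o(1))$. At formula depth $\sqrt{\log N}$, it permits $r=o(\sqrt{\log N}/\log\log N)$. To our knowledge, the sharp exponent against arbitrary constant depth was not known for any $r\ge2$. Our functions are designed for the purpose, so we do not improve the bounds for connectivity itself.

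**Planted lower bounds.** Rossman (2008) and Amano (2010) prove constant-depth circuit bounds for cliques and hypercliques whose exponents do not decay with depth. Chukhin (2026) treats hypercliques and orthogonal vectors. A circuit lower bound alone cannot give Theorem 2, because its atlases have circuits of size $N^{1+o(1)}$. Controlling a restriction only through inclusion bounds such as (2) also appears in Kelley's (2021) derandomized switching lemma.

**Shrinkage and composition.** Combining a hard outer function with a shrinking inner function goes back to Andreev (1987). Håstad (1998) and Filmus, Meir and Tal (2023) obtain nearly cubic bounds at unrestricted depth in this way. Theorem 3(a) is a product bound of the kind proposed by Karchmer, Raz and Wigderson (1995), for one inner function and a depth-bounded composed formula.

## 7 Limitations

(i) *Formulas only.* The hard atlases have constant-depth circuits with $N^{1+o(1)}$ wires. We prove no lower bound on running time.

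(ii) *Bounded depth.* The atlas may depend on the depth bound. Removing that bound from Theorem 2 would give a superpolynomial formula lower bound for a function in the polynomial hierarchy.

(iii) *AND/OR gates.* Fact 1 fails for parity and threshold gates, and the results do not cover them.

(iv) *Worst-case, non-canonical atlases.* The bounds concern exact prediction on constructed instances. They make no claim about atlases arising from data.

## 8 Conclusion

For general atlases, the product $|K||D|$ in Li's prediction formula is necessary at every constant depth, up to a polylogarithmic factor. The same shrinkage argument determines the exponent for unfolding circuits into deeper formulas when $rd=o(\log N/\log\log N)$. Two questions remain. Do atlases on $N^{o(1)}$ fields ever need $N^{2-o(1)}$ wires in constant-depth circuits? Does Theorem 4 hold with $r+d$ in place of $rd$?

## Appendix A: Derivatives (Lemma 2)

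Write $\varphi=1-2h=\sum_T\widehat\varphi(T)\chi_T$, where $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. For $|W|=j\ge1$, the derivative $\partial_W\chi_T$ is $(-2)^j\chi_{T\setminus W}$ if $W\subseteq T$, and 0 otherwise. Also $\partial_Wh=-\frac12\partial_W\varphi$, and $\partial_Wh$ takes integer values. Parseval's identity gives
$$\Pr[\partial_Wh\ne0]\le\mathbb E(\partial_Wh)^2=4^{j-1}\sum_{T\supseteq W}\widehat\varphi(T)^2.$$
Summing over $W$ bounds the left side of Lemma 2 by $4^{j-1}\sum_T\binom{|T|}{j}\widehat\varphi(T)^2$.

Put $\theta=2^{-1/\tau}$. The identity $\binom{|T|}{j}=\sum_{m=j}^{|T|}\binom{m-1}{j-1}$ and Fact 1 give
$$\sum_T\binom{|T|}{j}\widehat\varphi(T)^2\le2\sum_{m\ge j}\binom{m-1}{j-1}\theta^m=2\Big(\frac{\theta}{1-\theta}\Big)^j.$$
Finally, $\theta/(1-\theta)=1/(2^{1/\tau}-1)\le\tau/\ln2\le2\tau$. The total is at most $4^{j-1}\cdot2(2\tau)^j=\frac12(8\tau)^j$. ∎

## Appendix B: Parameters (Theorems 2 and 4)

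Let $\lambda=\log N$ and $w=3\lceil\lambda\rceil$, and take $N$ large. We apply Theorem 3(b) with $S=N^r$. If $L_d(G_r)>S$, there is nothing to prove.

**Theorem 4, and Theorem 2(a) with $r=2$.** Since $r\le\lambda$, we have $\tau\le(c\lambda^2)^d$. Put $\beta=\log\big(8(c\lambda^2)^d\big)$. Then $8\tau\le2^\beta$ and $\beta\ge\log\lambda$. The hypothesis on $rd$ gives $r\beta=o(\lambda)$.

Choose $k=\lceil\sqrt{r\lambda/\beta}\,\rceil$. Then
$$\frac kr\ge\sqrt{\frac{\lambda}{r\beta}}\to\infty,\qquad \frac{k\beta}{\lambda}\le\sqrt{\frac{r\beta}{\lambda}}+\frac\beta\lambda\to0.$$
Choose a prime $q\in[N^{1/k}/2,\,N^{1/k}]$, so that $N/2^k\le q^k\le N$. We have $k=o(\lambda)$ and $\lambda/k=\omega(\log\lambda)$, so $k<w\le q$. It follows that
$$(wq)^r\le q^{2r}\le N^{2r/k}=N^{o(1)}.$$
The hypothesis of Theorem 3(b) holds because $2^{w-k}\ge N^2\ge(wq)^{r-1}q^k$. Moreover,
$$\eta\le2^{(2k+1)\beta}\,2^k/N=N^{-1+o(1)}.$$
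Thus $L_d(G_r)\ge N^{r(1-o(1))}$.

**Theorem 2(b).** Here $r=2$ and $\tau=(2c\lambda)^d$. Choose a prime $q$ between $(8\tau)^{12/\varepsilon}$ and twice that value, and put $k=\lfloor\lambda/\log q\rfloor$. Then $q=\lambda^{O(d/\varepsilon)}$, $1\le k<w\le q$, and $N/q\le q^k\le N$. Again $2^{w-k}\ge N^2\ge wq\cdot q^k$.

Since $(8\tau)^{2k+1}\le(8\tau)^{3k}\le N^{\varepsilon/4}$, Theorem 3(b) gives
$$L_d(G_2)\ge\eta^{-2}\ge N^{2-\varepsilon/2}/q^2\ge N^{2-\varepsilon}.$$
The atlas has $wq(1+wq)=\lambda^{O(d/\varepsilon)}$ fields, at most $N$ anchors, and at most $wqN=N^{1+o(1)}$ defeaters. ∎
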